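# Which Regularizers Are Priors? A Rigidity Theorem for MAP Estimation in Generic Norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized representer theorem admits every regularizer $g(\|f\|)$ with $g$ strictly increasing, and such regularizers are commonly read as negative log priors. In infinite dimensions this reading concerns probabilities of small balls, so it involves a choice of norm. We determine the functions $g$ for which it can be independent of that choice. Let $E$ be an infinite-dimensional normed space whose unit ball is compact in a separable Banach space. Suppose that the small ball ratios of some prior are bounded and converge to $\exp(-g(\|f\|_E))$ for a non-meagre set of weaker Hilbertian norms. We prove that $g(r)=\lambda r^p$ with $1\le p\le2$, and that the norm of $E$ is asymptotically additive like that of $\ell_p$. All these exponents occur, but in a Hilbert space only $p=2$ does. Under the same hypothesis on small balls, a regularizer $\int\varphi(\nabla f)$ with continuous $\varphi\ge0$ must be quadratic. Thus, whatever the prior, the Bayesian reading of the unsquared kernel norm and of total variation fails in a generic norm.

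## 1 Introduction

Since the work of Kimeldorf and Wahba [11], quadratic regularization in a reproducing kernel Hilbert space (RKHS) has been understood in two ways: its solutions are finite kernel expansions, and they are Bayesian estimates under a Gaussian process prior. Schölkopf, Herbrich, Smola and Williamson [17] extended the first statement to all problems of the form

$$\min_f\; c\big(f(x_1),\dots,f(x_m)\big)+g(\|f\|) \tag{1}$$

with $g$ strictly increasing. In their Example 9 they proposed that the second statement extends as well. The prior would be $\exp(-g(\|f\|))$, the choice $g(r)=\lambda r$ would give a Laplacian prior, and the solution of (1) would be a maximum a posteriori (MAP) estimate.

For a continuous density on $\mathbb R^n$ this is correct, and the norm used to compare neighbourhoods is irrelevant. On a function space there is no Lebesgue measure, and one has to ask whether any probability measure behaves in this way. We show that very few regularizers come from such a measure.

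The rest of this section fixes definitions. Section 2 contains the results, their proofs and examples, and Section 3 discusses their scope.

### 1.1 Small Balls and MAP Estimates

Throughout, $B$ is a real separable Banach space, for instance the space $C(\mathcal X)$ of continuous functions on a compact metric space. A *prior* is any Borel probability measure $\mu$ on $B$. For a continuous seminorm $q$ on $B$, put

$$\mu_q(h,\varepsilon)=\mu\{x\in B: q(x-h)\le\varepsilon\}.$$

**Definition 1 (MAP estimate [7])** *A point $h$ is a MAP estimate of $\mu$ with respect to $q$ if $\mu_q(h,\varepsilon)/\sup_{h'\in B}\mu_q(h',\varepsilon)\to1$ as $\varepsilon\to0$.*

A *regularizer* is a function $\Omega:E\to[0,\infty)$ on a linear subspace $E\subset B$, with $\Omega(0)=0$. We always write $F=e^{-\Omega}$.

**Definition 2 (Penalty)** *A regularizer $\Omega$ is a $q$-penalty of $\mu$ if $\mu_q(0,\varepsilon)>0$ for all $\varepsilon>0$ and*

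$$\lim_{\varepsilon\to0}\frac{\mu_q(h,\varepsilon)}{\mu_q(0,\varepsilon)}=F(h)\quad(h\in E),\qquad \sup_{\varepsilon>0,\;h\in B}\frac{\mu_q(h,\varepsilon)}{\mu_q(0,\varepsilon)}<\infty. \tag{2}$$

The first condition says that $\Omega$ is an Onsager–Machlup functional of $\mu$. This is the standard meaning of "the prior is $e^{-\Omega}$" [3, 7]. Given the first condition, the second holds as soon as the prior itself has a MAP estimate in $E$. It is automatic for symmetric log-concave priors.

### 1.2 Generic Norms

The norm $q$ does not appear in (1), yet the limit in (2) can depend on it [3, Part I, Example B.4]. One could require (2) for all continuous norms. We shall require much less.

Fix a closed separable subspace $Y\subset B^*$ that separates the points of $B$. Let $\mathcal T$ be the space of sequences $T=(\ell_1,\ell_2,\dots)$ in $Y$ with $\|T\|^2=\sum_i\|\ell_i\|^2<\infty$. We regard $T$ as an operator from $B$ to the Hilbert space of square-summable sequences, with norm $|\cdot|$, and set

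$$q_T(x)=|Tx|=\Big(\sum_i\ell_i(x)^2\Big)^{1/2}.$$

We also allow finitely many initial entries to be prescribed, for example the evaluations at the training points, which are then $q_T$-continuous. In either case $\mathcal T$ is a complete metric space.

Recall that a set is *meagre* if it is a countable union of nowhere dense sets. For $y\in Y$ and $j\in\mathbb N$, the set of $T$ whose entries span a space at distance less than $1/j$ from $y$ is open and dense. Since $Y$ is separable, $q_T$ is a norm for all $T$ outside a meagre set.

**Definition 3 (Robust penalty)** *A regularizer is a robust penalty of $\mu$ if, for some such space $\mathcal T$, it is a $q_T$-penalty of $\mu$ for a non-meagre set of $T\in\mathcal T$.*

By Baire's theorem, a regularizer that is a penalty in every continuous norm is robust. If a regularizer is not robust, then (2) fails for generic $T$.

## 2 The Rigidity Theorem

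Below, $\|\cdot\|$ is the norm of $E$ and $\|\cdot\|_B$ that of $B$.

**Theorem 4 (Rigidity of Norm Regularizers)** *Let $E\subset B$ be an infinite-dimensional normed space whose closed unit ball is compact in $B$. Let $g:[0,\infty)\to[0,\infty)$ be strictly increasing with $g(0)=0$. If $g(\|\cdot\|)$ is a robust penalty of some prior, then:*

*(a) $g(r)=\lambda r^p$ for some $\lambda>0$ and $1\le p\le2$.*

*(b) For every $f\in E$ and every bounded sequence $(u_n)$ in $E$ with $\|u_n\|_B\to0$,*

$$\|f+u_n\|^p-\|u_n\|^p\to\|f\|^p. \tag{3}$$

*(c) If $E$ is a Hilbert space, then $p=2$.*

*(d) If $p>1$, then for every $\delta>0$ the space $E$ is $(1+\delta)$-isomorphic to a subspace of an $\ell_p$-sum of finite-dimensional spaces.*

We comment on the statement and on earlier work before proving it. The prior need not be symmetric, log-concave or a product measure, and $g$ need not be continuous. The compactness assumption holds for the RKHS of any continuous kernel on a compact metric space $\mathcal X$, with $B=C(\mathcal X)$.

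Earlier results mostly start from a prior and compute its penalty. This has been done for Gaussian priors [4, 7, 12] and, in particular norms, for Besov priors [1, 3]. The latter were introduced in [13], after Lassas and Siltanen [14] found that a specific sequence of discretized total variation priors loses its edge-preserving character under refinement. Theorem 4 goes in the opposite direction: it quantifies over all priors, and shows that the $\ell_p$ structure of these examples is forced.

Two other results single out Gaussian priors or their mixtures. Schoenberg's theorem [16] does so under rotation invariance, and Lee et al. [15] under a factorization of the whole posterior. We assume neither. The converses to the representer theorem [2, 8] lead to all monotone functions of the Hilbert norm, so they place no further restriction on $g$.

Identity (3) has the form of the Brezis–Lieb lemma [6]. Part (d) will follow from it by a theorem of Kalton and Werner [10].

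The main step of the proof is the next lemma. If (2) holds for many norms, it must also hold approximately for balls that are stretched along a finite-dimensional subspace. Such balls average $F$ over that subspace. From now on $Z,Z_1,Z_2,\dots$ are independent standard normal variables, and $L^\perp$ is the common kernel of a set $L\subset B^*$.

**Lemma 5 (Factorization)** *Let $\Omega$ be a regularizer on $E$ and let $f\in E$. Assume that there is a non-meagre set $\mathcal G\subset\mathcal T$ such that*

*(i) the restriction of $\Omega$ to $\mathbb Rf$ is a $q_T$-penalty of $\mu$ for all $T\in\mathcal G$;*

*(ii) for each finite-dimensional $W\subset E$, the set $\mathcal G$ lies in the closure of $\{T:\Omega|_W\text{ is a }q_T\text{-penalty of }\mu\}$.*

*Then for every $\eta>0$ there is a finite set $L\subset B^*$ such that*

$$\left|\frac{\mathbb E F(f+\xi)}{\mathbb E F(\xi)}-F(f)\right|\le\eta \tag{4}$$

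*for all finite sums $\xi=\sum_i Z_iv_i$ with $v_i\in E\cap L^\perp$.*

A robust penalty satisfies (i) and (ii) for every $f$. The extra generality is used only in Corollary 10.

**Proof.** *Gaussian windows.* Define

$$\Lambda_T(h)=\int e^{-|T(x-h)|^2/2}\,d\mu(x).$$

This is positive and continuous in $T$ and $h$. For $s>0$,

$$\Lambda_{sT}(h)=\int_0^\infty\mu_{q_T}(h,\varepsilon)\,s^2\varepsilon\, e^{-s^2\varepsilon^2/2}\,d\varepsilon .$$

Suppose that $\Omega|_W$ is a $q_T$-penalty. Then $\Lambda_{sT}(h)/\Lambda_{sT}(0)$ is a weighted average of the ratios in (2). The total weight of the radii $\varepsilon>\delta$ is at most $e^{-3s^2\delta^2/8}/\mu_{q_T}(0,\delta/2)$, which tends to zero as $s\to\infty$. Hence

$$\frac{\Lambda_{sT}(h)}{\Lambda_{sT}(0)}\to F(h)\quad(h\in W),\qquad\text{boundedly in }s\text{ and }h. \tag{5}$$

In particular, $F$ is Borel on $W$.

*Choice of $L$.* The sets

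$$\mathcal A_j=\Big\{T\in\mathcal T:\ \Big|\frac{\Lambda_{sT}(f)}{\Lambda_{sT}(0)}-F(f)\Big|\le\eta\ \text{ for all }s\ge j\Big\}$$

are closed, and they cover $\mathcal G$ by (i) and (5). So for some $j$ the closure of $\mathcal G\cap\mathcal A_j$ contains a nonempty open set $\mathcal O$. Thus $\mathcal O\subset\mathcal A_j\cap\overline{\mathcal G}$. Choose $T_0=(\ell_1,\dots,\ell_n,0,0,\dots)\in\mathcal O$, where $n$ is at least the number of prescribed entries, and let $L=\{\ell_1,\dots,\ell_n\}$.

*Choice of a norm.* Let $\xi$ be as in the statement, and let $V$ be the span of the $v_i$. We may assume $d=\dim V\ge1$. If $T$ is injective on $V$, let $w_1,\dots,w_d$ be an orthonormal basis of $TV$, and remove from $T$ its component in $TV$:

$$T^\flat x=Tx-\sum_{i=1}^d\langle w_i,Tx\rangle w_i .$$

Each functional $\langle w_i,T\cdot\rangle$ belongs to $Y$ and has norm at most $\|T\|$. Prescribed entries vanish on $V$, so they are unchanged. Hence $T^\flat\in\mathcal T$. It does not depend on the choice of basis, and by the Gram–Schmidt procedure it depends continuously on $T$.

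Choose $\ell'_1,\dots,\ell'_d\in Y$ whose restrictions form a basis of $V^*$. For small $\tau>0$,

$$T_1=(\ell_1,\dots,\ell_n,\tau\ell_1',\dots,\tau\ell_d',0,\dots)$$

lies in $\mathcal O$. Since $V\subset L^\perp$, we have $T_1^\flat=T_0$. Therefore the open set

$$\{T\in\mathcal O:\ T\text{ is injective on }V,\ T^\flat\in\mathcal O\}$$

is nonempty. By (ii), it contains a $T$ for which (5) holds on $W=V+\mathbb Rf$. Fix this $T$.

*Stretching the window.* Choose the $w_i$ to diagonalize the covariance of $T\xi$, with variances $\sigma_i^2>0$, and put

$$T^{(s)}x=T^\flat x+\sum_{i=1}^d(1+s^2\sigma_i^2)^{-1/2}\langle w_i,Tx\rangle w_i .$$

A Gaussian integration in each direction $w_i$ gives

$$\mathbb E\,\Lambda_{sT}(h+\xi)=\Lambda_{sT^{(s)}}(h)\prod_{i=1}^d(1+s^2\sigma_i^2)^{-1/2}\qquad(h\in B).$$

As $s\to\infty$, $T^{(s)}\to T^\flat$ in $\mathcal T$. So for large $s$ we have $T^{(s)}\in\mathcal O\subset\mathcal A_j$, and consequently

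$$\left|\frac{\mathbb E\,\Lambda_{sT}(f+\xi)}{\mathbb E\,\Lambda_{sT}(\xi)}-F(f)\right|\le\eta .$$

Divide numerator and denominator by $\Lambda_{sT}(0)$. By (5) and dominated convergence, we obtain (4). ∎

To apply the lemma, we need to move vectors into $L^\perp$. If $E$ is normed, projecting along a finite-dimensional complement gives a linear map $P_L:E\to E\cap L^\perp$ with

$$\|P_Lu-u\|\le K_L\|u\|_B . \tag{6}$$

Indeed, $P_Lu-u$ is a linear function of the finitely many numbers $\ell(u)$, $\ell\in L$.

**Lemma 6 (Identity Along Lines)** *Let $E$ be normed, let the conclusion of Lemma 5 hold at $f$, and let $u_n\in E$ satisfy $\|u_n\|_B\to0$. Then there are $u_n'\in E$ with $\|u_n'-u_n\|\to0$ and the following property. If $F(f+su_n')\to A(s)$ and $F(su_n')\to A_0(s)$ for almost every $s\in\mathbb R$, then almost everywhere*

$$A(s)+A(-s)=F(f)\big(A_0(s)+A_0(-s)\big). \tag{7}$$

**Proof.** Let $L_j$ correspond to $\eta=1/j$. Put $u_n'=P_{L_{j(n)}}u_n$, where $j(n)\to\infty$ so slowly that the bound (6) tends to zero. Applying (4) to $\xi=tZu_n'$ and using $F\le1$ gives $\mathbb E[(A-F(f)A_0)(tZ)]=0$ for all $t>0$. By uniqueness of the Laplace transform in the variable $s^2$, the even part of $A-F(f)A_0$ vanishes. ∎

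For norm regularizers, (7) becomes an equation in which both $g$ and a planar norm are unknown. It determines both.

**Lemma 7 (A Functional Equation)** *Let $g$ be as in Theorem 4 and put $G=e^{-g}$. Let $N$ be a seminorm on $\mathbb R^2$ with $N(1,0)=N(0,1)=1$ and $N(a,s)\ge|a|$. Suppose that*

$$G(N(a,s))+G(N(a,-s))=2G(a)G(s) \tag{8}$$

*for almost all $(a,s)\in(0,\infty)^2$. Then $g(r)=\lambda r^p$ and $N(a,s)^p=|a|^p+|s|^p$ for some $\lambda>0$ and $p\ge1$.*

**Proof.** Replace $g$ by its right-continuous version. This changes countably many values, and the level sets of $N$ are null, so (8) still holds almost everywhere. It suffices to show that the new $g$ is a power, since the original monotone function then coincides with it.

Any $(a,s)\in(0,\infty)^2$ is a limit of points $(1+\varepsilon)(a,s)+O(\varepsilon^2)$, $\varepsilon\downarrow0$, at which (8) holds. Along these points, all four arguments of $G$ converge from above. So (8) holds on all of $(0,\infty)^2$. Letting $s\downarrow0$ gives $g(0+)=0$.

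Put $\psi=1-G$, $\delta_\pm(t)=N(1,\pm t)-1\ge0$ and $\chi=\delta_++\delta_-$. With $s=at$, equation (8) reads

$$\sum_\pm\big[G(a)-G(a+a\delta_\pm(t))\big]=2G(a)\psi(at). \tag{9}$$

The right side is positive, so $\chi(t)>0$ for $t>0$. The monotone function $g$ is differentiable at almost every $a>0$, and at such points (9) yields

$$\lim_{t\downarrow0}\frac{\psi(at)}{\chi(t)}=\frac{a\,g'(a)}2. \tag{10}$$

Fix one such point $b$, and let $\delta=\max(\delta_+,\delta_-)$. By (10), $\psi(bt)\le C\delta(t)$ for small $t$. For all $a\le b$, (9) now gives

$$0\le G(a)-G(a+a\delta(t))\le2C\delta(t).$$

The continuous function $\delta$ takes all small positive values, and $b$ can be arbitrarily large. Hence $g$ is locally Lipschitz on $(0,\infty)$. In particular $g'(a_0)>0$ for some $a_0$.

By (10), the finite limit

$$R(x)=\lim_{t\downarrow0}\frac{\psi(xt)}{\psi(t)}$$

exists and equals $x\,g'(a_0x)/g'(a_0)$ for almost every $x>0$. We now use the usual argument from regular variation. Every positive number is a product of two such $x$, so $R$ exists everywhere and is multiplicative. It is nondecreasing with $R(1)=1$, so $R(x)=x^p$ for some $p\ge0$. Thus $g'(a)$ is almost everywhere a fixed positive multiple of $a^{p-1}$. Since $g(0+)=0$, we get $p>0$ and $g(a)=\lambda a^p$.

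Finally, scaling $(a,s)$ in (8) gives

$$e^{-\rho N(a,s)^p}+e^{-\rho N(a,-s)^p}=2e^{-\rho(a^p+s^p)}\qquad(\rho>0).$$

Linear independence of exponentials identifies $N$, and $N(1,1)\le2$ gives $p\ge1$. ∎

**Proof of Theorem 4.** Since its unit ball is compact in $B$, the space $E$ is complete and its norm is lower semicontinuous for convergence in $B$. There are also unit vectors $u_n\in E$ with $\|u_n\|_B\to0$. To find them, take a $\tfrac12$-separated sequence in the unit ball, pass to a subsequence that converges in $B$, and normalize successive differences.

*Step 1: the power law and (b).* Take any such $(u_n)$ and any unit vector $f$. Along a subsequence, $\|af+su_n\|$ converges for all $(a,s)$ to a seminorm $N(a,s)$. Lower semicontinuity gives $N(a,s)\ge|a|$.

Let $a>0$ be a continuity point of $g$. The convex function $N(a,\cdot)$ has minimum $a$ and takes every larger value at most twice. So $N(a,s)$ and $|s|$ are continuity points of $g$ for all but countably many $s$. Lemma 6, applied at $af$, gives (8) for almost every $s$.

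By Lemma 7, $g(r)=\lambda r^p$ with $p\ge1$, and $N$ is the $\ell_p$ norm. The exponent is determined by $g$, so it does not depend on $f$ or on the subsequence. Passing to subsequences on which $\|u_n\|$ converges, and rescaling, proves (3) in general.

*Step 2: $p\le2$.* Suppose $p>2$. By equicontinuity, the convergence $\|h+su_n\|^p\to\|h\|^p+|s|^p$ is uniform on compact sets of $(h,s)$. We can therefore choose a subsequence inductively, again written $(u_i)$, such that $\|u_i\|_B\le2^{-i}$ and

$$\Big|\,\Big\|\sum_is_iu_i\Big\|^p-\sum_i|s_i|^p\Big|\le\sum_{i:\,s_i\ne0}2^{-i} \tag{11}$$

for all finitely supported $(s_i)$ with $|s_i|\le i^2+1$. By completeness, (11) extends to all $p$-summable sequences with these bounds. In particular $f=\sum_i i^{-1/2}u_i$ belongs to $E$.

Take $L$ from Lemma 5 for this $f$ and $\eta=F(f)/2$. Let $I=\{n,\dots,n^2\}$ and $\xi=\sum_{i\in I}Z_iP_Lu_i$. On the event that $|Z_i|\le n^2$ for all $i\in I$, the vector $\xi$ has norm $O(n^4)$. By (6), it differs from $\sum_{i\in I}Z_iu_i$ by $O(n^22^{-n})$. So on this event, for large $n$, (11) gives

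$$F(f+\xi)\le e^{2\lambda}\prod_{i\in I}e^{-\lambda|Z_i+i^{-1/2}|^p},\qquad F(\xi)\ge e^{-2\lambda}\prod_{i\in I}e^{-\lambda|Z_i|^p}.$$

Put $\theta(a)=\mathbb Ee^{-\lambda|Z+a|^p}$. The complementary event has probability at most $2n^2e^{-n^4/2}=o(\theta(0)^{|I|})$. Hence

$$\frac{\mathbb EF(f+\xi)}{\mathbb EF(\xi)}\le(1+o(1))\,e^{4\lambda}\prod_{i\in I}\frac{\theta(i^{-1/2})}{\theta(0)}+o(1).$$

The function $\theta$ is smooth and even, with $\theta''(0)=\operatorname{Cov}(Z^2,e^{-\lambda|Z|^p})<0$. So for some $\kappa>0$ and large $n$, the product is at most $\exp(-\kappa\sum_{i\in I}1/i)$, which tends to zero. But (4) bounds the ratio below by $F(f)/2$. This contradiction completes (a).

*Step 3: (c) and (d).* By compactness, a weakly null sequence in $E$ tends to zero in $B$. Applying (3) to an orthonormal sequence orthogonal to $f\neq0$ gives (c).

Kalton and Werner [10] proved the conclusion of (d), for $1<p<\infty$, for every separable Banach space that contains no copy of $\ell_1$ and satisfies

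$$\limsup\|f+u_n\|^p=\|f\|^p+\limsup\|u_n\|^p$$

for all $f$ and all weakly null $(u_n)$. This identity follows from (3). Also by (3), convergence in $B$ implies convergence in $E$ on the unit sphere of $E$, so $E$ is separable.

Suppose that $E$ contained a sequence equivalent to the $\ell_1$ basis. Disjoint differences along a $B$-convergent subsequence would form another such sequence, tending to zero in $B$. By (3), a further subsequence would have partial sums of norm $O(n^{1/p})$, which is impossible for $p>1$. ∎

Lemma 6 also applies to regularizers that are not functions of a norm.

**Theorem 8 (Rigidity of Gradient Regularizers)** *Let $C([0,1]^d)$ be continuously embedded in $B$, and let $E$ be the space of Lipschitz functions. Let $\varphi:\mathbb R^d\to[0,\infty)$ be continuous, let $\Phi:E\to[0,\infty)$ be continuous in the supremum norm, and assume $\varphi(0)=\Phi(0)=0$. If*

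$$\Omega(f)=\int_{[0,1]^d}\varphi(\nabla f)\,dx+\Phi(f)$$

*is a robust penalty of some prior, then $\varphi$ is a quadratic form.*

**Proof.** Give $E$ the Lipschitz norm. For $a,w\in\mathbb R^d$ with $w\ne0$, take

$$f(x)=\langle a,x\rangle,\qquad u_n(x)=n^{-1}\operatorname{dist}(n\langle w,x\rangle,\mathbb Z).$$

Then $u_n\to0$ uniformly, and $\nabla u_n$ takes each of the values $\pm w$ on a set whose measure tends to $\frac12$. For the sequence $u_n'$ of Lemma 6,

$$\Omega(f+su_n')\to\tfrac12\big[\varphi(a+sw)+\varphi(a-sw)\big]+\Phi(f),\qquad \Omega(su_n')\to\tfrac12\big[\varphi(sw)+\varphi(-sw)\big].$$

Both limits are even and continuous in $s$. So (7) gives

$$\varphi(a+w)+\varphi(a-w)-2\varphi(a)=\varphi(w)+\varphi(-w).$$

The second differences of $\varphi$ are thus independent of $a$. Every mollification of $\varphi$ has constant Hessian, so $\varphi$ is a polynomial of degree at most two. Since $\varphi\ge0=\varphi(0)$, it has no constant or linear term. ∎

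The range of exponents in Theorem 4 cannot be reduced. The following is known for $p=2$ [4, 7], and in particular norms for $p<2$ [1, 3]. We include a proof because we need arbitrary norms. It borrows the use of Gaussian mixtures from [9].

**Proposition 9 (All Exponents Occur)** *Let $1\le p\le2$ and $\lambda>0$, and let $\zeta_j$ be independent with density proportional to $e^{-\lambda|t|^p}$. Suppose that $\sum_j\zeta_je_j$ converges almost surely in $B$, with law $\mu$, and that $Ja=\sum_ja_je_j$ is a bounded injection on the square-summable sequences. Then $\Omega(Ja)=\lambda\sum_j|a_j|^p$, on $E=J(\ell_p)$, is a $q$-penalty of $\mu$ for every continuous norm $q$.*

Any basic sequence with $\sum_j\|e_j\|_B<\infty$ satisfies these assumptions and makes the unit ball of $E$ compact.

**Proof.** The measure $\mu$ is symmetric and log-concave [5]. Hence $\mu_q(\cdot,\varepsilon)$ is log-concave, with a positive maximum at $0$. This gives the bound in (2). Write $R_\varepsilon(a)=\mu_q(Ja,\varepsilon)/\mu_q(0,\varepsilon)$. Let $\mathbb E_\varepsilon$ denote expectation conditional on the symmetric convex event $K=\{q(\sum_j\zeta_je_j)\le\varepsilon\}$.

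We first show that $\mathbb E_\varepsilon\zeta_i^2\to0$ for each $i$. One can write $\zeta_j=\sqrt{S_j}\,Z_j$ with independent, identically distributed $S_j>0$, independent of the $Z_j$ [9]. Anderson's inequality [4] states that translating a symmetric convex set cannot increase its centred Gaussian measure. It implies that $\pi(S)=\mathbb P(K\mid S)$ is nonincreasing in each $S_j$, and hence $\mathbb E[S_j\pi]\le\mathbb ES_j\,\mathbb E\pi$. For finitely supported $b$, it also gives

$$\mathbb E\big[e^{t\langle b,\zeta\rangle}1_K\mid S\big]\le\pi(S)\exp\Big(\frac{t^2}2\sum_jS_jb_j^2\Big).$$

Expanding at $t=0$ and averaging over $S$ yields $\mathbb E_\varepsilon\langle b,\zeta\rangle^2\le|b|^2\,\mathbb E\zeta_1^2$. By Fatou's lemma this holds for all square-summable $b$.

The vectors $J^*\ell$, with $\ell$ a $q$-continuous functional, are dense, because $J$ is injective and $q$ is a norm. For these vectors $\langle J^*\ell,\zeta\rangle=O(\varepsilon)$ on $K$. Approximating the $i$th unit vector by them proves the claim.

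For finitely supported $a$, we have $R_\varepsilon(a)=\mathbb E_\varepsilon D_a$, where

$$D_a=\exp\Big(-\lambda\sum_j\big(|\zeta_j+a_j|^p-|\zeta_j|^p\big)\Big).$$

The scalar inequality $|x+y|^p+|x-y|^p\le2|x|^p+2|y|^p$ has two consequences. First, $D_a^2\le e^{2\Omega(Ja)}D_{2a}$. Since $R_\varepsilon(2a)\le1$, this gives uniform integrability, so $R_\varepsilon(a)\to F(Ja)$. Second, symmetry and Jensen's inequality give $R_\varepsilon(a)\ge F(Ja)$.

The last bound extends to all $a\in\ell_p$ by upper semicontinuity of $\mu_q(\cdot,\varepsilon)$. So the convex functions $-\log R_\varepsilon$ lie between $0$ and $\Omega\circ J$, and are locally Lipschitz on $\ell_p$ uniformly in $\varepsilon$. Their convergence on a dense set therefore extends to all of $\ell_p$. ∎

For convex $g$, the obstruction already affects the estimates in ordinary kernel regression. The next statement makes no assumption on small ball ratios.

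**Corollary 10 (Kernel Regression)** *Let $k$ be a continuous positive definite kernel on a compact metric space $\mathcal X$, with infinite-dimensional RKHS $H_k$. Let $g$ be convex and strictly increasing with $g(0)=0$, and not of the form $\lambda r^2$. Then for every prior on $C(\mathcal X)$ there are a continuous Hilbertian norm $q$ and a training set, possibly empty and with $q$-continuous evaluations, such that the unique minimizer over $H_k$ of*

$$\tfrac12\sum_{i=1}^m(y_i-f(x_i))^2+g(\|f\|) \tag{12}$$

*is not a MAP estimate, with respect to $q$, of the posterior under standard Gaussian noise.*

**Proof.** The minimizer is unique because its fitted values are unique and it is their smallest interpolant. Suppose that for some prior $\mu$ it is always a MAP estimate. The empty training set gives the positivity and the bound in Definition 2.

Let $h=\sum_i\alpha_ik(\cdot,x_i)$ have norm $r>0$, and let $q$ be a continuous Hilbertian norm for which the evaluations at the $x_i$ are continuous. For $t\in[0,1]$, let $d_t$ be the right derivative of $g$ at $tr$, and take $y_i=th(x_i)+d_t\alpha_i/r$. Then $th$ minimizes (12), because $d_th/r$ is a subgradient of $g(\|\cdot\|)$ at $th$. Comparing the posterior masses of balls at $th$ and $t'h$ gives

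$$\limsup_{\varepsilon\to0}\frac{\mu_q(t'h,\varepsilon)}{\mu_q(th,\varepsilon)}\le\exp\Big(-(t'-t)\,r\,d_t+\tfrac12(t'-t)^2\sum_ih(x_i)^2\Big).$$

Multiply these inequalities along a partition of $[0,1]$, once in each direction, and let the mesh tend to zero. Since $\int_0^1r\,d_t\,dt=g(r)$, we obtain $\mu_q(h,\varepsilon)/\mu_q(0,\varepsilon)\to e^{-g(r)}$.

Now take a countable dense set $D\subset\mathcal X$. Let $E=\operatorname{span}\{k(\cdot,x):x\in D\}$, and let $Y$ be the closed span of the evaluations at points of $D$. Given $f\in E$, prescribe the evaluations at its centres as the first entries of $T$, and let $\mathcal G$ consist of all $T$ for which $q_T$ is a norm. We have just verified (i) of Lemma 5. For (ii), approximate $T$ by replacing a far tail with small nonzero multiples of all the evaluations at points of $D$.

Step 1 of the proof of Theorem 4 now applies to a unit vector $f\in E$ and an orthonormal sequence in $E$ orthogonal to it. Here $N$ is Euclidean, so $g(r)=\lambda r^2$, a contradiction. ∎

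In the following examples, kernels are continuous on a compact metric space and have infinite-dimensional RKHS.

**Example 11 (Gaussian and Laplacian Priors)** Assume that the Gaussian process with covariance $k$ has continuous paths, and let $g$ be as in Theorem 4. The following are equivalent:

- $g(\|\cdot\|_{H_k})$ is a robust penalty of some prior on $C(\mathcal X)$;
- it is a penalty of one such prior in every continuous norm;
- $g(r)=\lambda r^2$.

This follows from Theorem 4(c) and from Proposition 9 applied to an orthonormal basis of $H_k$. In particular, no measure realizes the Laplacian prior $\exp(-\lambda\|f\|_{H_k})$ beyond a meagre set of $T$.

**Example 12 (Multiple Kernels and the Trace Norm)** Let $H_1\cap H_2=\{0\}$ and $\|f_1+f_2\|=\|f_1\|_{H_1}+\|f_2\|_{H_2}$. For $0\ne f\in H_1$, an orthonormal sequence in $H_1$ forces $p=2$ in (3), while one in $H_2$ forces $p=1$. The trace norm on $H_k\otimes H_k\subset C(\mathcal X\times\mathcal X)$ gives the same conflict: for an orthonormal basis $(e_n)$, take $f=e_1\otimes e_1$ with $u_n=e_1\otimes e_n$ or $u_n=e_n\otimes e_n$. No strictly increasing function of either norm is a robust penalty.

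**Example 13 (Infinitely Wide Networks)** Consider the functions $f(x)=\int_{[0,1]}\max(x-t,0)\,d\nu(t)$ in $C([0,2])$, normed by the total mass of $|\nu|$. Let $f$ correspond to Lebesgue measure and $u_n$ to the Rademacher densities. Then $\|f+u_n\|=\|u_n\|=\|f\|=1$, so (3) fails for every $p$. Again no choice of $g$ is possible.

**Example 14 (Edge-Preserving Regularizers)** By Theorem 8, none of the following is a robust penalty of any prior, in any dimension $d$: total variation, its Huber smoothing, the Perona–Malik energy $\int\log(1+|\nabla f|^2)$, and $\int|\nabla f|^r$ for $0<r\ne2$.

## 3 Conclusion

The two classical descriptions of kernel methods have different ranges of validity. Every strictly increasing $g$ gives a finite kernel expansion. For a continuous kernel of infinite rank on a compact metric space, only a quadratic $g$ can be the penalty of a prior independently of the norm used for small balls. Passing to Banach spaces adds exactly the powers $1\le p<2$, and requires the additivity (3).

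Two limits of these results should be kept in mind. They concern generic norms that are weaker than the norm of $B$, so they do not exclude a prior tailored to one chosen norm. Also, while the list of possible functions $g$ is complete, we have shown only that (3) is necessary for the space $E$, not that it is sufficient.
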